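# Exact Consistency Rates and an Optimal Forecaster for Conjectural Online Learning in Asymmetric Information Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In conjectural online learning (COL), a player keeps a Bayesian posterior over possibly misspecified conjectures about its opponent. Li, Hammar, Stadler and Zhu proved that the excess Kullback–Leibler (KL) divergence of this posterior tends to zero, without a rate. We determine the worst-case almost sure rate together with its constant. It is $\sigma^\star\sqrt{2\ln\ln t/t}$, where $\sigma^\star$ is the largest *diameter* of a set of conjectures tied for the best fit. We then determine the best constant that any forecaster can guarantee. It is the largest *radius* $r^\star$ of such a set, and a prior-free forecaster defined by a convex program attains it. Bayesian learning therefore loses a factor between $\sqrt2$ and $2$, and both ends of this range are sharp. The results cover finite, parametric and some infinite-dimensional candidate sets, and they do not require play to converge. In an intrusion response game, we compute the exact constant of COL against a stationary attacker.

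## I. Introduction

A player in an asymmetric information stochastic game (AISG) must act without knowing what its opponent has observed or which strategy it follows. Li, Hammar, Stadler and Zhu [1] proposed COL for this situation. A forecaster samples a conjecture about the opponent from a posterior, and an actor-critic responds to it. Their main theorem says that the posterior mean of the excess KL divergence, measured on the history so far, vanishes almost surely. This is the step that connects COL to the Berk–Nash equilibrium [2].

That theorem concerns finite candidate sets. Esponda, Pouzo and Yamamoto [3] had proved such a limit for a single agent with a compact Euclidean parameter set, and [4], [5] treat parametric models under partial observation. These results are qualitative. They do not tell a player how far from consistent its conjectures can be, and they cannot distinguish Bayes' rule from any other consistent forecaster.

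We ask: *how fast do the conjectures become consistent, and which forecaster is fastest?* The answer depends on ties. When several conjectures fit equally well, the opponent can separate them by a drift that the noise conceals. The posterior may then sit at one end of the tied set while the best conjecture is at the other. A forecaster that stays at the center of the set does better. **The contributions** are as follows.

1. We replace the limit in [1, Thm. 1] by a law of the iterated logarithm whose constant $\sigma^\star$ is exact for each candidate set (Theorem 1).
2. We construct a forecaster with constant $r^\star\le\sigma^\star/\sqrt2$ and prove that no forecaster guarantees less (Theorem 2). This settles both rates for finite candidate sets (Corollary 1).
3. We show that COL creates ties by itself. In an intrusion response game, the iterated logarithm rate occurs against a whole interval of stationary attackers (Theorem 3).

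## II. Asymmetric Information Stochastic Game

Fix one player in a finite AISG, as in [1]. At step $t$ it receives information feedback $y_t$ from a finite set $\mathcal Y$. Each conjecture $\theta$ in the candidate set $\Theta$ assigns the feedback a subjective probability $q_\theta(y\mid x)$, measurable in $x$. The *context* $x$ collects everything else on which this probability depends. In COL, it consists of the first-order belief, the current strategies and the critic. We assume that the laws $q_\theta(\cdot\mid x)$ have a common support $\mathcal Y(x)$. We write $\Delta(\cdot)$ for a set of probability distributions.

A *play* consists of a filtration $(\mathcal F_t)$, contexts $x_t$ that are $\mathcal F_{t-1}$-measurable, and feedback $y_t\in\mathcal Y(x_t)$ that is $\mathcal F_t$-measurable. The objective probability $p_t$ is the conditional law of $y_t$ given $\mathcal F_{t-1}$. A run of COL is a play, with the joint history as the filtration, and the opponent may be adaptive and nonstationary. A play is *open-loop* if the sequence $(x_t,p_t)$ is deterministic.

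### A. Conjecture Consistency

An *occupancy measure* $\nu$ is a finitely supported distribution on pairs $(x,p)$ with $p\in\Delta(\mathcal Y(x))$. The empirical one is $\nu_t=t^{-1}\sum_{\tau\le t}\delta_{(x_\tau,p_\tau)}$. Put
$$K(\theta,\nu)=\int \mathrm{KL}\big(p\,\|\,q_\theta(\cdot\mid x)\big)\,d\nu,\qquad \Delta K(\theta,\nu)=K(\theta,\nu)-\inf_{\Theta}K(\cdot,\nu).$$
A *forecaster* maps $(x_\tau,y_\tau)_{\tau\le t}$ to a distribution $\rho_{t+1}\in\Delta(\Theta)$, from which the next conjecture is sampled. Its *consistency gap* is
$$G_t=\int\Delta K(\theta,\nu_t)\,\rho_{t+1}(d\theta).$$

Let $\ell_\theta(x,y)=-\ln q_\theta(y\mid x)$, and define
$$L_t(\theta)=\sum_{\tau\le t}\ell_\theta(x_\tau,y_\tau),\qquad \bar L_t(\theta)=\sum_{\tau\le t}\mathbb E_{y\sim p_\tau}\ell_\theta(x_\tau,y),\qquad M_t=\bar L_t-L_t.$$
Functions of $\theta$ extend to distributions by averaging, so that $\ell_\rho=\int\ell_\theta\,d\rho$ and $L_t(\rho)=\int L_t\,d\rho$. The entropy of $p_\tau$ cancels from $\Delta K$, which gives
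$$tG_t=\bar L_t(\rho_{t+1})-\inf_\Theta\bar L_t. \tag{1}$$
The *Bayesian forecaster* outputs $\mu_{t+1}(d\theta)\propto e^{-L_t(\theta)}\mu_1(d\theta)$. In this notation, [1, Thm. 1] states that its gap satisfies $G_t\to0$ almost surely (a.s.).

### B. Learning under Misspecification

Concentration on KL minimizers goes back to Berk [6]. Rates are known for independent, identically distributed data [7], and for dependent data whose expected average loss has a limit [8]. Fudenberg, Lanzani and Strack [9] bound the posterior pathwise in terms of the observed outcomes and deduce a rate in Berk's setting. Here the target $K(\cdot,\nu_t)$ is unobserved and need not converge. Nyarko [10] showed that misspecified beliefs can cycle. Dai, Chen and Qian [11] identified a self-defeating regime of posterior sampling, to which our case study belongs.

Several ideas below have precedents. Ties are a known cause of slow rates for empirical risk minimization [12]. Iterated logarithm bounds for mixtures of martingales appear in [13]. Rewarding the variance of a mixture is the mechanism of $Q$-aggregation [14]. The contrast between diameter and radius is familiar from information-based complexity [15]. To our knowledge, neither the exact constant of $G_t$ nor a forecaster that minimizes it was known.

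## III. Exact Rates for Conjectural Online Learning

Equip $\Theta$ with the pseudometric
$$d(\theta,\theta')=\sup_x\max_{y\in\mathcal Y(x)}|\ell_\theta(x,y)-\ell_{\theta'}(x,y)|$$
and its Borel sets. Let $D>0$ be its diameter and $\mathsf N(\varepsilon)$ the least size of an $\varepsilon$-net.

**Assumption 1.** (i) $D<\infty$ and $J=\int_0^D\sqrt{\ln \mathsf N(\varepsilon)}\,d\varepsilon<\infty$. (ii) For some $c>0$, every ball of radius $\varepsilon\in(0,1]$ has prior mass at least $e^{-c/\varepsilon}$.

For finite $\Theta$ and a prior of full support, this says only that $D<\infty$, which Corollary 1 shows to be necessary. The assumption also holds on a convex body in $\mathbb R^m$ when $\ell_\theta$ is uniformly Lipschitz in $\theta$ and the prior density is bounded below. More generally, if $D<\infty$ and $\ln\mathsf N(\varepsilon)=O(1/\varepsilon)$, it holds for the prior that spreads mass $2^{-j}$ evenly over a smallest $2^{-j}$-net for each $j\ge1$. This includes infinite-dimensional classes, such as uniformly bounded, uniformly Lipschitz log-likelihoods of a scalar belief.

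### A. Diameter and Radius of Consistent Conjectures

For functions $f,h$ of $(x,y)$, define
$$\langle f,h\rangle_\nu=\int\operatorname{Cov}_{y\sim p}\big(f(x,y),h(x,y)\big)\,d\nu,\qquad \|f\|_\nu^2=\langle f,f\rangle_\nu .$$
Note that $\|f\|_\nu\le\sup|f|$. The *spread* of $\rho\in\Delta(\Theta)$ is
$$W(\rho,\nu)=\int\|\ell_\theta-\ell_\rho\|_\nu^2\,d\rho=\tfrac12\iint\|\ell_\theta-\ell_{\theta'}\|_\nu^2\,d\rho\,d\rho. \tag{2}$$

**Definition 1.** Let $\Theta_\eta(\nu)=\{\theta:\Delta K(\theta,\nu)\le\eta\}$. Its diameter and radius are
$$\sigma_\eta(\nu)=\sup_{\theta,\theta'\in\Theta_\eta(\nu)}\|\ell_\theta-\ell_{\theta'}\|_\nu,\qquad r_\eta(\nu)=\sup_\rho\sqrt{W(\rho,\nu)},$$
where $\rho$ ranges over finitely supported distributions on $\Theta_\eta(\nu)$. Set
$$\sigma^\star=\lim_{\eta\downarrow0}\sup_\nu\sigma_\eta(\nu),\qquad r^\star=\lim_{\eta\downarrow0}\sup_\nu r_\eta(\nu).$$

The formula for $r_\eta$ is the classical dual expression for the radius of a smallest enclosing ball. Identity (2) gives $r_\eta^2\le\sigma_\eta^2/2$, and two-point distributions give $r_\eta\ge\sigma_\eta/2$. Hence, as in Jung's theorem,
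$$\sqrt2\,r^\star\le\sigma^\star\le2r^\star. \tag{3}$$
For $t\ge3$, write $\psi_t=\sqrt{2\ln\ln t/t}$ and $a_t=t\psi_t$.

### B. Bayesian Forecaster

**Theorem 1.** *Under Assumption 1, the Bayesian forecaster satisfies, for every play,*
$$\limsup_{t\to\infty}\frac{G_t}{\psi_t}\le\lim_{\eta\downarrow0}\limsup_{t\to\infty}\sigma_\eta(\nu_t)\le\sigma^\star\quad\text{a.s.}$$
*There is an open-loop play for which $\limsup_t G_t/\psi_t=\sigma^\star$ a.s.*

*Outline (full proof in Appendix C).* The posterior fits the observed data to within $O(\sqrt t)$. The gap is therefore governed by the noise $M_t$ between nearly tied conjectures, and a uniform iterated logarithm bound gives the upper estimate. For the lower estimate, the opponent maintains a tie of maximal diameter and adds a drift of order $\psi_t$. Infinitely often, the feedback hides the drift and slightly favors the wrong end of the tied set.

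The proof uses Bayes' rule only through the $O(\sqrt t)$ fit. Maximum likelihood, and posteriors raised to a fixed likelihood power, thus have the same worst-case constant.

### C. Hedged Forecaster

To move toward the center of the tied set, we reward spread. The player does not know $p_t$, so it measures spread with an observable occupancy measure $\hat\nu_t$. If there are finitely many contexts, $\hat\nu_t$ assigns the frequency of $x$ to the pair $(x,\hat p_x)$, where $\hat p_x$ is the empirical feedback law at $x$. Otherwise, contexts are first grouped into cells, as specified in Appendix D.

Let $\Theta^{(t)}$ be a finite $(1/t)$-net of $\Theta$, equal to $\Theta$ when $\Theta$ is finite. For $t\ge3$, the *hedged forecaster* outputs
$$\rho_{t+1}\in\operatorname*{arg\,min}_{\rho\in\Delta(\Theta^{(t)})}\Big\{L_t(\rho)-a_t\sqrt{W(\rho,\hat\nu_t)}\Big\}. \tag{4}$$
Earlier outputs are arbitrary. Since $W$ is concave in $\rho$, this is a convex program, and we take the solution of least Euclidean norm. It replaces the posterior update in COL and leaves the actor and critic unchanged.

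**Theorem 2.** *Let Assumption 1(i) hold.*

*(a) For every play, the hedged forecaster satisfies, a.s.,*
$$G_t\le\psi_t\Big(\sqrt{W(\rho_{t+1},\hat\nu_t)}+o(1)\Big)\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{G_t}{\psi_t}\le r^\star.$$

*(b) For every forecaster, there is an open-loop play for which $\limsup_t G_t/\psi_t\ge r^\star$ a.s.*

The player can compute the leading term of the first bound. The full proof is in Appendix D. Its deterministic core is the following inequality, in which the second term absorbs the noise.

**Lemma 1.** *Let $\rho$ solve (4), and put $W=W(\rho,\hat\nu_t)$. For every $\theta\in\Theta^{(t)}$,*
$$L_t(\rho)-L_t(\theta)+a_t\|\ell_\rho-\ell_\theta\|_{\hat\nu_t}\le a_t\sqrt W.$$

*Proof.* Put $z=\|\ell_\rho-\ell_\theta\|_{\hat\nu_t}$. The spread of $(1-s)\rho+s\delta_\theta$ is $(1-s)W+s(1-s)z^2$. If $W>0$, the objective has a nonnegative derivative at $s=0$, so $L_t(\rho)-L_t(\theta)\le a_t(W-z^2)/(2\sqrt W)$. The claim follows from
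$$z+\frac{W-z^2}{2\sqrt W}=\sqrt W-\frac{(z-\sqrt W)^2}{2\sqrt W}.$$
If $W=0$, optimality gives $s(L_t(\theta)-L_t(\rho))\ge a_tz\sqrt{s(1-s)}$ for all $s\in(0,1)$. This forces $z=0$ and $L_t(\rho)\le L_t(\theta)$. ∎

### D. Finite Candidate Sets

**Corollary 1.** *Let $\Theta$ be finite, with $D>0$, and let $\mu_1$ have full support.*

*(a) If $D<\infty$, then $0<r^\star<\sigma^\star<\infty$. The worst-case rate is exactly $\sigma^\star\psi_t$ for the Bayesian forecaster and exactly $r^\star\psi_t$ for the best forecaster.*

*(b) If $D=\infty$, there is an open-loop play for which the Bayesian forecaster has $\limsup_t G_t=\infty$ a.s.*

The proof is in Appendix E. The hypothesis $D<\infty$ is not listed in [1]. Part (b) shows that, over all plays, even convergence to zero requires it.

Our worst case ranges over all plays. Suppose that the game is repeated, the feedback is the opponent's action, and conjectures are mixed actions of full support. Then one context suffices and every open-loop play is an opponent strategy, so the constants are exact within that game. If a game restricts the contexts or the feedback laws, $\sigma^\star$ and $r^\star$ remain upper bounds.

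## IV. Case Study: Intrusion Response

A defender has $N\ge2$ servers and must leave one of them, $x_t$, unprotected at each step. The attacker either hits a server of its choice, or probes the network and hits the unprotected one. The defender observes the attacked server $y_t$ and pays $\mathbf 1\{y_t=x_t\}$.

Conjecture $i\in\{1,\dots,N\}$ says that the attacker never probes and tends to avoid server $i$:
$$q_i(y)\propto\exp(-D\,\mathbf 1\{y=i\}).$$
Under each conjecture, the defender's action has no effect on future attacks. After sampling $i$, the rollout therefore leaves server $i$ unprotected, so $x_t\sim\rho_t$.

The worst-case constants are explicit. Let $\bar p$ be the mean feedback law under $\nu$. Every $i\in\Theta_\eta(\nu)$ has $\bar p(i)\le1/N+\eta/D$, and $\|\ell_i-\ell_j\|_\nu^2\le D^2(\bar p(i)+\bar p(j))$. Also, (2) gives $r_\eta^2\le\frac12(1-1/N)\sigma_\eta^2$. Uniform $p$ and uniform $\rho$ attain the resulting bounds. Thus
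$$\sigma^\star=D\sqrt{2/N},\qquad r^\star=D\sqrt{N-1}/N.$$
Their ratio is $\sqrt{2N/(N-1)}$, so neither constant in (3) can be improved.

Now fix a stationary attacker that probes with probability $\alpha$ and otherwise hits a uniformly random server. Then $p_t(y)=(1-\alpha)/N+\alpha\mathbf 1\{y=x_t\}$.

**Theorem 3.** *Let $\alpha\in(0,1)$. With the Bayesian forecaster and any prior of full support,*
$$\limsup_t G_t/\psi_t=\sigma^\star\sqrt{1-\alpha^2}\quad\text{a.s.}$$
*With the hedged forecaster, $\limsup_t G_t/\psi_t\le r^\star\sqrt{1-\alpha^2}$ a.s.*

The proof is in Appendix F. Acting on a conjecture draws attacks to the server that it calls safe. This feedback keeps the conjectures tied for every $\alpha$, so the slow rate does not need a finely tuned opponent.

## V. Conclusion

The worst-case consistency gap of COL obeys a law of the iterated logarithm. The constant of Bayesian learning is the diameter of the tied conjectures, and the optimal constant is their radius. Two cases remain open. For infinite candidate sets with $\sigma^\star=0$, we obtain $G_t=o(\psi_t)$ but not the exact order. For general games that restrict the opponent's feedback laws, we obtain upper bounds but not the exact constants.

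## Appendix

Assumption 1(i) holds in Appendices A–D. For $F:\Theta\to\mathbb R$, write $\operatorname{osc}F=\sup F-\inf F$. Let
$$\mathcal D=\{\ell_\rho-\ell_{\rho'}:\rho,\rho'\in\Delta(\Theta)\},$$
and put $M_t[f]=M_t(\rho)-M_t(\rho')$ for $f=\ell_\rho-\ell_{\rho'}$. Every $f\in\mathcal D$ has $|f|\le D$. In any context, therefore,
$$|\operatorname{Var}_pf-\operatorname{Var}_{p'}f|\le3D^2\|p-p'\|_1. \tag{5}$$

### A. Martingale Estimates

The first lemma is Dudley's chaining argument in the form that we need.

**Lemma 2.** *Suppose that the differences $U_t(\theta)-U_t(\theta')$ are martingales starting at zero, with increments bounded in absolute value by $2d(\theta,\theta')$. For $n\ge1$, $\eta\in(0,D]$ and $u\ge1$, with probability at least $1-e^{-u}$,*
$$\max_{t\le n}\sup_{d(\theta,\theta')\le\eta}|U_t(\theta)-U_t(\theta')|\le C\sqrt n\,(J+\eta\sqrt u),$$
*where $C$ is universal.*

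*Proof.* For $j\ge0$, take a smallest net at scale $\eta_j=2^{-j}\eta$. A link at level $j$ is a pair of points at distance at most $3\eta_j$, one from net $j$ and one from net $\max(j-1,0)$. There are at most $\mathsf N(\eta_j)^2$ such links.

Apply the maximal Azuma–Hoeffding inequality and a union bound. Outside an event of probability $\sum_j2e^{-j-u-2}\le e^{-u}$, the difference of $U_t$ across every level-$j$ link is at most
$$6\eta_j\sqrt{2n\,(2\ln\mathsf N(\eta_j)+j+u+2)}$$
for all $j$ and all $t\le n$. Approximate $\theta$ and $\theta'$ in successive nets. The resulting chain uses at most two links per level, and it converges because $U_t$ is Lipschitz. Sum the bounds, using $\sum_j\eta_j\sqrt{\ln\mathsf N(\eta_j)}\le2J$. ∎

**Lemma 3.** *For every play, a.s.,*
$$\limsup_{t\to\infty}\ \sup_{f\in\mathcal D}\Big(\frac{M_t[f]}{a_t}-\|f\|_{\nu_t}\Big)\le0 .$$
*In particular, $\operatorname{osc}M_t=O(a_t)$ a.s. Moreover, $\mathcal D$ is totally bounded in the supremum norm.*

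*Proof.* Let $\omega_t(\eta)=\sup_{d(\theta,\theta')\le\eta}|M_t(\theta)-M_t(\theta')|$. Apply Lemma 2 with $n=2^m$ and $u=2\ln m$. The Borel–Cantelli lemma gives $\limsup_t\omega_t(\eta)/a_t\le C'\eta$ a.s., with $C'$ universal.

Fix $\eta\in(0,D]$. Given $\rho$, move its mass to a finite $\eta$-net. Then round the weights to a fixed finite grid that is $\eta$-dense in the simplex for $\|\cdot\|_1$. This maps each $f\in\mathcal D$ to an element $f^\circ$ of a finite subset of $\mathcal D$, with
$$\sup|f-f^\circ|\le2\eta(1+D),\qquad |M_t[f]-M_t[f^\circ]|\le2\omega_t(\eta)+2\eta\,\omega_t(D). \tag{6}$$
The first inequality proves total boundedness.

Freedman's inequality [16] states that a martingale $S_t$ with $S_0=0$, increments bounded by $b$, and predictable variation $V_t$ satisfies
$$\mathbb P(\exists t:\ S_t\ge z,\ V_t\le v)\le\exp\big(-z^2/(2v+2bz)\big).$$
For $S_t=M_t[f^\circ]$ we have $b=2D$ and $V_t=t\|f^\circ\|_{\nu_t}^2$. Fix $s>0$ and put $\xi=1+\eta$. Take $z=\xi s\,a_{\xi^m}$ and $v=s^2\xi^{m+1}$. The probability is at most $m^{-\xi+o(1)}$, which is summable. Considering $t\in(\xi^m,\xi^{m+1}]$, we find that a.s., for all large $t$,
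$$\|f^\circ\|_{\nu_t}\le s\quad\Longrightarrow\quad M_t[f^\circ]\le(1+\eta)s\,a_t .$$
Use this for the finitely many $f^\circ$ and for $s=\eta,2\eta,\dots,\lceil D/\eta\rceil\eta$. Eventually, every $f^\circ$ satisfies $M_t[f^\circ]\le(1+\eta)(\|f^\circ\|_{\nu_t}+\eta)a_t$. Combine this with (6) and let $\eta\downarrow0$ along a sequence. ∎

### B. Construction of Unfavorable Plays

Put $T_0=0$ and $T_k=k!$ for $k\ge1$. Block $k$ is the interval $(T_{k-1},T_k]$, of length $n_k\sim T_k$. We use
$$a_{T_k}\sim\sqrt{2T_k\ln k},\qquad \sqrt{\ln k}\,\sum_{j<k}\sqrt{T_j}=o(\sqrt{T_k}). \tag{7}$$
A *baseline* is a deterministic sequence $(x_t,p_t^0)$. Write $L_t^0(\theta)=\sum_{\tau\le t}\mathbb E_{p^0_\tau}\ell_\theta(x_\tau,\cdot)$. Let $\nu^{(k)}$ be the empirical measure of the baseline on block $k$, with inner product $\langle\cdot,\cdot\rangle_k$ and seminorm $\|\cdot\|_k$.

**Lemma 4.** *Let $\tilde\nu_k$ be occupancy measures, and let $\lambda_k$ be finitely supported distributions on $\Theta_{\eta_k}(\tilde\nu_k)$. Suppose that $\eta_k\to0$ and $W(\lambda_k,\tilde\nu_k)\to W_\infty$. After passing to a subsequence and relabeling, there is a baseline with $W(\lambda_k,\nu^{(k)})\to W_\infty$ and*
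$$\max_{\theta\in\operatorname{supp}\lambda_k}L^0_{T_k}(\theta)-\inf_\Theta L^0_{T_k}=O(\sqrt{T_k}). \tag{8}$$

*Proof.* The functions $\Delta K(\cdot,\tilde\nu_k)$ are 1-Lipschitz maps from a totally bounded space to $[0,D]$. By the Arzelà–Ascoli theorem, we may pass to a subsequence such that $\eta_k\le1/T_k$ and $\sup|\Delta K(\cdot,\tilde\nu_k)-\kappa|\le1/T_k$ for some function $\kappa\ge0$. Then $\kappa\le2/T_k$ on $\operatorname{supp}\lambda_k$.

Draw $n_k$ independent pairs from $\tilde\nu_k$, with empirical measure $\nu^{(k)}$. By Lemma 2 with $\eta=D$ and $u=2$, with probability above $3/4$,
$$\operatorname{osc}\big(K(\cdot,\nu^{(k)})-K(\cdot,\tilde\nu_k)\big)\le C_1/\sqrt{n_k},\qquad C_1=C(J+D\sqrt2).$$
The spread $W(\lambda_k,\nu)$ is the $\nu$-average of a function with values in $[0,D^2]$. By Chebyshev's inequality, $|W(\lambda_k,\nu^{(k)})-W(\lambda_k,\tilde\nu_k)|\le D^2/\sqrt{n_k}$ with probability at least $3/4$.

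Use a sample with both properties as block $k$. Then
$$\operatorname{osc}(L^0_{T_k}-T_k\kappa)\le\sum_{j\le k}(C_1\sqrt{n_j}+2)=O(\sqrt{T_k}),$$
which gives (8). ∎

The next lemma adapts the classical change-of-measure argument for iterated logarithm lower bounds. The opponent guesses the direction in which the forecaster will be exposed.

**Lemma 5.** *Fix a baseline, and let $\phi_k,\phi_k'\in\Delta(\Theta)$ be functions of $y_1,\dots,y_{T_k}$. There is an open-loop play with the baseline's contexts such that, a.s., along an infinite set of indices $k$ and with $T=T_k$,*
$$\operatorname{osc}(L_T-L_T^0)=O(\sqrt T), \tag{9}$$
$$\bar L_T(\phi_k)-\bar L_T(\phi_k')\ge L_T^0(\phi_k)-L_T^0(\phi_k')+a_T\big(\|\ell_{\phi_k}-\ell_{\phi'_k}\|_k-o(1)\big). \tag{10}$$

*Proof.* **The drift.** By total boundedness, choose $\delta_k\to0$ so slowly that, for large $k$, $\mathcal D$ has a $\delta_k$-net $\mathcal D_k$ in the supremum norm with $|\mathcal D_k|\le(\ln k)^{1/4}$. Define $w_k>0$ by
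$$n_kw_k^2/2=\ln k-(\ln k)^{3/4}.$$
Then $n_kw_k\sim a_{T_k}$. For $f\in\mathcal D_k$ and $t$ in block $k$, set
$$g_t^f(y)=\frac{f(x_t,y)-\mathbb E_{p_t^0}f(x_t,\cdot)}{\|f\|_k+1/k},\qquad p_t^f=p_t^0\,(1+w_kg_t^f).$$
We have $|g_t^f|\le2Dk$, and the sum of $\mathbb E_{p_t^0}(g_t^f)^2$ over the block is at most $n_k$. For large $k$, $|w_kg_t^f|\le1/2$, so $p_t^f$ is a probability distribution.

The opponent follows the baseline in finitely many initial blocks. For each later block it draws $f_k$ uniformly from $\mathcal D_k$ and uses $p_t=p_t^{f_k}$. These draws are independent and are included in $\mathcal F_0$.

**The drift can stay hidden.** Let $P^0$ and $P^f$ be the product laws of the feedback in block $k$. For $|u|\le1/2$, we have $\ln(1+u)\ge u-u^2/2-|u|^3$ and $|\ln(1+u)|\le2|u|$. Also $n_kw_k^3k^3\to0$. Hence, under $P^0$, the variable $\ln(dP^f/dP^0)$ has mean at least $-\ln k+(\ln k)^{3/4}-o(1)$ and variance at most $8\ln k$. Chebyshev's inequality gives
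$$P^0(dP^f/dP^0<1/k)=O((\ln k)^{-1/2})$$
uniformly in $f$.

Let $A_k$ be the set of feedback strings in block $k$ with the following two properties:

- $dP^f/dP^0\ge1/k$ for all $f\in\mathcal D_k$;
- the contribution of the block to $L_T-L^0_T$ has oscillation at most $C_1\sqrt{T}$.

A union bound and Lemma 2 give $P^0(A_k)\ge1/2$ for large $k$.

**The guess is right infinitely often.** Let $\hat f_k\in\mathcal D_k$ be a nearest point to $h_k=\ell_{\phi_k}-\ell_{\phi'_k}$, with ties broken in a fixed order. Let $E_k=A_k\cap\{f_k=\hat f_k\}$. Condition on the draws and feedback of the earlier blocks. Then $\hat f_k$ is a function of the current string $\mathbf y$, and the conditional probability of $E_k$ is
$$\frac1{|\mathcal D_k|}\sum_{\mathbf y\in A_k}P^{\hat f_k(\mathbf y)}(\mathbf y)\ge\frac1{2k(\ln k)^{1/4}} .$$
These bounds have infinite sum. By Lévy's conditional Borel–Cantelli lemma, $E_k$ occurs infinitely often a.s.

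**Conclusion.** By the Cauchy–Schwarz inequality, block $j$ contributes at most $Dn_jw_j$ to $\operatorname{osc}(\bar L-L^0)$. By (7) and Lemma 3, both $\bar L_{T_{k-1}}-L^0_{T_{k-1}}$ and $M_{T_{k-1}}$ have oscillation $o(\sqrt{T_k})$ a.s. Together with the definition of $A_k$, this proves (9) on $E_k$.

On $E_k$, block $k$ contributes to $(\bar L_T-L^0_T)(\phi_k)-(\bar L_T-L^0_T)(\phi_k')$ the amount
$$n_kw_k\frac{\langle f_k,h_k\rangle_k}{\|f_k\|_k+1/k}\ge n_kw_k\big(\|h_k\|_k-2\delta_k-1/k\big).$$
This proves (10). By Fubini's theorem, some fixed sequence $(f_k)$ has the same almost sure property, and that play is open-loop. ∎

### C. Full Proof of Theorem 1

**Fit to the data.** For every $\theta$ and $\varepsilon\in(0,1]$, restricting the integral to the $\varepsilon$-ball around $\theta$ gives
$$L_t(\mu_{t+1})+\mathrm{KL}(\mu_{t+1}\|\mu_1)=-\ln\int e^{-L_t}d\mu_1\le L_t(\theta)+t\varepsilon+c/\varepsilon. \tag{11}$$
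With $\varepsilon=t^{-1/2}$, we obtain on every history
$$L_t(\mu_{t+1})-\inf_\Theta L_t\le(1+c)\sqrt t. \tag{12}$$

**Upper bound.** Choose $\theta_t\in\Theta_{1/t}(\nu_t)$. By (1), (12) and Lemma 3, a.s.,
$$tG_t\le1+(1+c)\sqrt t+M_t[\ell_{\mu_{t+1}}-\ell_{\theta_t}]\le a_t\big(\|\ell_{\mu_{t+1}}-\ell_{\theta_t}\|_{\nu_t}+o(1)\big).$$
The seminorm is at most $D$, so $G_t\to0$. By Markov's inequality, the posterior mass outside $\Theta_\eta(\nu_t)$ is at most $G_t/\eta$. For $t\ge1/\eta$, the triangle inequality therefore gives
$$\|\ell_{\mu_{t+1}}-\ell_{\theta_t}\|_{\nu_t}\le\sigma_\eta(\nu_t)+DG_t/\eta .$$
Let $t\to\infty$ and then $\eta\downarrow0$.

**Lower bound.** We may assume $\sigma^\star>0$. Apply Lemma 4 to uniform distributions on pairs that approach the supremum defining $\sigma^\star$. The spread of such a pair is one quarter of its squared distance. We obtain a baseline and pairs $\theta_k,\theta_k'$ that satisfy (8), with
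$$h_k=\ell_{\theta_k}-\ell_{\theta'_k},\qquad\|h_k\|_k\to\sigma^\star.$$

We tilt this baseline slightly in favor of $\theta_k$. Put $\beta_k=(\ln k)^{1/4}/\sqrt{T_k}$. In block $k$, for large $k$, set
$$p_t^1(y)=p_t^0(y)\big(1-\beta_k[h_k(x_t,y)-\mathbb E_{p_t^0}h_k(x_t,\cdot)]\big),$$
and keep $p_t^1=p_t^0$ in the earlier blocks. Let $L^1$ be the cumulative expected loss of this new baseline. The symbols $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$ still refer to $p^0$. By (7), with $T=T_k$ and uniformly in $\rho,\rho'$,
$$L_T^1(\rho)-L_T^1(\rho')=L_T^0(\rho)-L_T^0(\rho')-n_k\beta_k\langle h_k,\ell_\rho-\ell_{\rho'}\rangle_k+o(\sqrt T). \tag{13}$$
By (5), the block seminorms of the two baselines differ by $o(1)$, uniformly on $\mathcal D$.

Apply Lemma 5 to the baseline $p^1$, with $\phi_k=\mu_{T_k+1}$ and $\phi_k'=\delta_{\theta_k'}$. Along the resulting indices, (9) and (12) give $L_T^1(\phi_k)-L_T^1(\theta_k)\le O(\sqrt T)$. On the other hand, (8) gives $L_T^0(\phi_k)-L_T^0(\theta_k)\ge-O(\sqrt T)$. Since $n_k\beta_k/\sqrt T\to\infty$, (13) yields
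$$\langle h_k,\ell_{\phi_k}-\ell_{\theta_k}\rangle_k\ge-o(1).$$
Adding $\|h_k\|_k^2$ gives $\langle h_k,\ell_{\phi_k}-\ell_{\theta'_k}\rangle_k\ge\|h_k\|_k^2-o(1)$. By the Cauchy–Schwarz inequality,
$$\|\ell_{\phi_k}-\ell_{\theta_k'}\|_k\ge\sigma^\star-o(1).$$
Finally, (8), (13) and $n_k\beta_k=o(a_T)$ give $L_T^1(\phi_k)-L_T^1(\theta_k')\ge-o(a_T)$. By (1) and (10), $TG_T\ge a_T(\sigma^\star-o(1))$ along infinitely many $k$, a.s. The upper bound gives equality. ∎

### D. Full Proof of Theorem 2

**Definition of $\hat\nu_t$.** For each $m$, there is a finite measurable partition of the contexts such that, on each cell, $\mathcal Y(x)$ is constant and $f(x,y)$ varies by at most $1/m$ for all $f\in\mathcal D$ and $y$. To construct it, take a finite $1/(3m)$-net of $\mathcal D$ and round the values of its members to precision $1/(3m)$. Fix a representative in each cell.

At time $t$, use the partition with index $m(t)$, where $m(t)\to\infty$ so slowly that there are $O(t^{1/4})$ cells. If there are finitely many contexts, use singletons. For each visited cell $B$, let $\hat p_B$ be the empirical law of its feedback. The measure $\hat\nu_t$ assigns the frequency of $B$ to the pair formed by its representative and $\hat p_B$.

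**Comparison with $\nu_t$.** We claim that, a.s.,
$$\|f\|_{\nu_t}\le\|f\|_{\hat\nu_t}+o(1)\quad\text{uniformly in }f\in\mathcal D. \tag{14}$$
Replacing contexts by their representatives changes the seminorm by at most $1/m(t)$. Next, replace each $p_\tau$ by the average $\bar p_B$ over the visits to its cell. This cannot decrease the seminorm, because variance is concave in the law. The frequency-weighted average of $\|\bar p_B-\hat p_B\|_1$ is
$$\frac1t\sum_{B,y}\Big|\sum_{\tau\le t}\mathbf 1\{x_\tau\in B\}\big(p_\tau(y)-\mathbf 1\{y_\tau=y\}\big)\Big| .$$
By Azuma–Hoeffding and Borel–Cantelli, all the absolute values are eventually at most $t^{2/3}$. The expression is then $O(t^{-1/12})$, and (5) proves (14).

**Part (a).** Write $\rho=\rho_{t+1}$. We have $\min_{\Theta^{(t)}}\bar L_t\le\inf_\Theta\bar L_t+1$. By (1), Lemma 3, (14) and Lemma 1,
$$tG_t\le\max_{\theta\in\Theta^{(t)}}\big\{L_t(\rho)-L_t(\theta)+a_t\|\ell_\rho-\ell_\theta\|_{\hat\nu_t}\big\}+o(a_t)\le a_t\sqrt{W(\rho,\hat\nu_t)}+o(a_t).$$
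This is the first claim.

Lemma 1 also gives $L_t(\rho)-\inf L_t\le Da_t+1$. Differences of $K(\cdot,\hat\nu_t)$ agree with those of $L_t/t$ up to $1/m(t)$. Hence $\int\Delta K(\theta,\hat\nu_t)\,d\rho\to0$. For fixed $\eta>0$, the mass of $\rho$ outside $\Theta_\eta(\hat\nu_t)$ thus tends to zero. Conditioning $\rho$ on that set in (2) gives
$$W(\rho,\hat\nu_t)\le r_\eta(\hat\nu_t)^2+o(1).$$
Let $t\to\infty$ and then $\eta\downarrow0$.

**Part (b).** Apply Lemma 4 with $W_\infty=(r^\star)^2$. Let $\phi_k$ be the forecaster's output after $T_k$ steps. We have
$$\int\|\ell_{\phi_k}-\ell_\theta\|_k^2\,\lambda_k(d\theta)=W(\lambda_k,\nu^{(k)})+\|\ell_{\phi_k}-\ell_{\lambda_k}\|_k^2\ge(r^\star)^2-o(1).$$
So some $\theta_k'\in\operatorname{supp}\lambda_k$, determined by the feedback, satisfies $\|\ell_{\phi_k}-\ell_{\theta'_k}\|_k\ge r^\star-o(1)$. Apply Lemma 5 with $\phi'_k=\delta_{\theta'_k}$. By (1), (8) and (10), a.s. along infinitely many $k$,
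$$T_kG_{T_k}\ge a_{T_k}(r^\star-o(1))-O(\sqrt{T_k}).\qquad∎$$

### E. Full Proof of Corollary 1

**Part (a).** Choose a context $x$ at which two conjectures give different laws. Let $p_s$, $s\in[0,1]$, be the segment between these laws. For each distinct law $q$ given by a conjecture at $x$, consider the closed set of $s$ at which $q$ minimizes $\mathrm{KL}(p_s\|\cdot)$ among these laws.

These finitely many sets cover $[0,1]$, and at least two are nonempty. By connectedness, two of them meet at some $s$. The log-ratio of two distinct laws on $\mathcal Y(x)$ is not constant, so it has positive variance under $p_s$. Thus $\sigma^\star>0$. The rest follows from $\sigma^\star\le D$, (3), and Theorems 1 and 2.

**Part (b).** The function $\Lambda(x)=\max_{\theta,\theta',y}(\ell_\theta-\ell_{\theta'})(x,y)$ is finite and unbounded. Choose contexts inductively, and put $S=\sum_{\tau<t}\Lambda(x_\tau)$. Let $(\theta,\theta',y)$ attain $\Lambda(x_t)$, and let $y'$ be a most likely outcome under $q_\theta(\cdot\mid x_t)$. With $p_t=\frac34\delta_y+\frac14\delta_{y'}$,
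$$\bar L_t(\theta)-\bar L_t(\theta')\ge\Lambda(x_t)/2-S.$$
If $y_t=y'$, then $\mu_{t+1}(\theta)\ge e^{-S}\min\mu_1/|\mathcal Y|$. Choose $\Lambda(x_t)$ so large that $G_t\ge t$ on this event. These events are independent and have probability at least $1/4$, so infinitely many occur a.s. ∎

### F. Full Proof of Theorem 3

**The attacks balance.** Let $e_t(i)$ be the number of attacks on server $i$ up to time $t$, minus $t/N$. Let $Z_t=\|e_t\|_2$. Then $L_t(i)-L_t(j)=D(e_t(i)-e_t(j))$ and
$$Z_{t+1}^2=Z_t^2+2e_t(y_{t+1})+1-1/N.$$
The entries of $e_t$ sum to zero, so $\min_ie_t(i)\le-Z_t/N$. Put $b_t=(L_t(\rho_{t+1})-\min L_t)/D$. Let $\mathbb E_t$ denote expectation given $(x_\tau,y_\tau)_{\tau\le t}$, before the next conjecture is sampled. Since $\mathbb E_te_t(y_{t+1})=\alpha\sum_i\rho_{t+1}(i)e_t(i)$,
$$\mathbb E_tZ_{t+1}^2\le Z_t^2-2\alpha Z_t/N+2\alpha b_t+1. \tag{15}$$
For the Bayesian forecaster, the identity in (11) gives $b_t\le D^{-1}\ln(1/\min\mu_1)$. For the hedged forecaster, Lemma 1 gives $b_t\le a_t$.

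In both cases, $Z_t^2$ is at most $O(ta_t)$ plus a martingale whose $\tau$-th increment is $O(\tau)$. Azuma–Hoeffding and Borel–Cantelli give $Z_t=o(t)$ a.s.

By the martingale strong law, the frequency of $y=i$ equals $(1-\alpha)/N$ plus $\alpha$ times the frequency of $x=i$, up to $o(1)$. Each context therefore has limiting frequency $1/N$. By the same law, its empirical feedback law converges to the objective one. For $i\ne j$,
$$\operatorname{Var}_p(\ell_i-\ell_j)=D^2\big[p(i)+p(j)-(p(i)-p(j))^2\big].$$
Averaging over contexts shows that $\|\ell_i-\ell_j\|_{\nu_t}$ and $\|\ell_i-\ell_j\|_{\hat\nu_t}$ both converge to
$$\sigma=D\sqrt{2(1-\alpha^2)/N}.$$
Theorem 1 now gives the upper bound $\sigma$ for the Bayesian forecaster. Theorem 2(a) and (2) give the bound $\sigma\sqrt{(1-1/N)/2}=r^\star\sqrt{1-\alpha^2}$ for the hedged forecaster.

**Lower bound for the Bayesian forecaster.** Here $b_t$ is bounded. By (15) and Jensen's inequality, there is a constant $z_0$ such that $\mathbb E_tZ_{t+1}\le Z_t-\alpha/(2N)$ whenever $Z_t>z_0$. Also $|Z_{t+1}-Z_t|\le1$. By Azuma–Hoeffding, the length of an excursion above $z_0$ has an exponential tail, uniformly in its starting time. By Borel–Cantelli, every large $t$ is within $O(\ln t)$ steps of a time at which $Z\le z_0$, a.s.

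A martingale $S_t$ with uniformly bounded increments and predictable variation $V_t\to\infty$ satisfies $\limsup_tS_t/\sqrt{2V_t\ln\ln V_t}=1$ a.s. [17]. Apply this to $S_t=M_t(1)-M_t(2)$, for which $V_t/t\to\sigma^2$. Fix a small $\eta>0$. Since $S_t$ has bounded increments, there are a.s. infinitely many times at which
$$Z_t\le z_0\qquad\text{and}\qquad S_t\ge(\sigma-\eta)a_t .$$

Suppose that, after such a time, the next $(N-1)m$ attacks hit each server other than server 1 exactly $m$ times. For a sufficiently large constant $m$, the posterior mass of conjecture 1 is then at least $1-\eta$. This run has conditional probability at least $((1-\alpha)/N)^{(N-1)m}$.

Apply Lévy's lemma to successive stopping times of the above kind, spaced at least $(N-1)m$ apart. The run occurs infinitely often a.s. At the end of each run, $L_t(1)-L_t(2)=O(1)$, and so
$$tG_t\ge(1-\eta)\big(\bar L_t(1)-\bar L_t(2)\big)\ge(1-\eta)(\sigma-\eta)a_t-O(1).$$
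Letting $\eta\downarrow0$ along a sequence completes the proof. ∎
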